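# A One-Inequality Proof of the Global Stability of GNN Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) is *stable* when a change in its input graph causes a controlled change in its embeddings. The main theorem of *Stable GNN Embeddings for Relational Data* bounds this change for Signal Processing GNNs, for perturbations of any size and with no explicit dependence on the number of nodes. The usual proofs of such bounds carry two estimates through the network, one for the size of the features and one for the propagation of errors, and then combine them. We give a proof that carries only one. We measure a pair of features by their distance plus $t$ times the norm of the second. A layer then acts by a multiplication and a fixed shift of $t$, and the theorem follows, with its exact constant, by applying this inequality once per layer. The same argument recovers the sharper filter-by-filter bound, the extensions to polynomial filters and directed graphs, and the node-level corollaries.

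## 1 Introduction and Motivation

When a GNN embeds a graph built from a relational database, each update of the database modifies the graph. Whether the stored embeddings remain usable depends on how far they move. Since deleting a tuple removes whole edges, the question calls for a bound that holds beyond infinitesimal perturbations.

Such a bound is Theorem 2 of Anonymous (n.d.), which we call the *source paper*. Its proof has three parts. A first induction bounds the norm of the output of a network. A second induction, which calls on the first at every layer, bounds the distance between two outputs by a sum over the paths of the network. That sum is then estimated. The paths can be avoided by standard means, but the shorter arguments that we know still need a separate bound on the hidden features (Section 4.1).

Our **first contribution** is a proof without that bound. For two signals $u,\hat u$ and $t\ge 0$, let

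$$\rho_t(u,\hat u)=\|u-\hat u\|+t\|\hat u\|.$$

We show that $\rho_t$ after a layer is at most a constant times $\rho_{t+c}$ before it, where $c$ is proportional to the perturbation. At the output, $\rho_0$ is the distance to be bounded. At the input, $L$ layers earlier, the two signals coincide, and $\rho_{Lc}(x,x)=Lc\|x\|$. The complete proof (Appendix A.1) uses no auxiliary lemma, no intermediate network, and no sum over layers or paths.

Our **second contribution** is to check that this simplification loses nothing. Giving each feature its own weights yields the sharper constants of the source paper, and with them its node-level results (Sections 4.2 and 4.3). The bounds themselves are due to that paper.

## 2 Related Work

**Stability of GNNs** Gama et al. (2020) pass from the stability of graph filters to the stability of networks, and the source paper adapts their method. The closest short proof that we know is that of Kenlay et al. (2021, Proposition 3), for graph convolutional networks. It bounds the hidden features recursively and inserts the result into an induction on the error. Recent work keeps this structure. Krishnagopal (2026) combines forward bounds with an error recursion for polynomial filters. Gany et al. (2026) prove a lemma on the hidden representations of graph isomorphism networks and then unroll a recurrence. For a single polynomial filter, we use the estimate on matrix powers found in Levie et al. (2019, Lemma 3).

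**Perturbation of weights** Changing the graph amounts to changing the weight matrices of a feedforward network. Neyshabur et al. (2018, Lemma 2) bound the effect of such a change, again by inserting a bound on the activations into an induction. A folklore alternative changes the parameters in stages and adds up the effects; see Petersen & Zech (2024, Proposition 13.1) for a version that changes one weight at a time.

**Weighted estimates** Our ingredients are classical. The splitting $Pu-\hat P\hat u=P(u-\hat u)+(P-\hat P)\hat u$ is standard in the works above. Absorbing a recurrence into a quantity with varying weights is the idea behind integrating factors, Lyapunov functions and inequalities of the type of Gronwall (1919). Propagating the weights backwards from the output is the usual adjoint method. What we contribute is the use of $\rho_t$ in this problem, which we have not seen elsewhere.

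## 3 Graph Neural Networks

### 3.1 Preliminaries

**Graphs** All graphs have node set $\{1,\dots,N\}$. A *graph shift operator* (GSO) is a matrix $S\in\mathbb R^{N\times N}$ whose row $i$ is supported on $i$ and its neighbors.

**Norms** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{op}$ for the induced matrix norm. The only outside result we need is a consequence of the spectral theorem: if $S$ is real symmetric and $H$ is a real polynomial, then $\|H(S)\|_{op}$ is the maximum of $|H(\lambda)|$ over the eigenvalues $\lambda$ of $S$.

### 3.2 Signal Processing GNNs (SPGNNs)

**Construction** An SPGNN $\Phi$ with $L\ge1$ layers has widths $F_0,\dots,F_L$, with $F_0=F_L=1$, and real polynomials $H^{(l)}_{g,f}$ called *filters*. Given $S$ and $x\in\mathbb R^N$, it computes the *features*

$$x^{(0)}_1=x,\qquad x^{(l+1)}_f=\sigma\Big(\sum_{g=1}^{F_l}H^{(l)}_{g,f}(S)\,x^{(l)}_g\Big)\qquad(0\le l<L,\ \ 1\le f\le F_{l+1}),\tag{1}$$

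and returns $\Phi(S,x)=x^{(L)}_1$. The non-linearity $\sigma$ acts entrywise and may depend on the layer. We write $\hat x^{(l)}_f$ for the features computed from the same input with a second operator $\hat S$.

**Node embeddings** For $X\in\mathbb R^{N\times d}$, the matrix $\Phi(S,X)$ is obtained by applying $\Phi(S,\cdot)$ to each column. Its row $\Phi(S,X)_i$ is the embedding of node $i$.

## 4 Stability of SPGNNs

We first recall the theorem and the known ways of proving it. We then present our inequality and its refinements, and finally turn to individual nodes. Throughout, $\varepsilon:=\|S-\hat S\|_{op}$.

### 4.1 Existing Results

**Theorem 1** (Theorem 2 of the source paper). Let $\Phi$ be an SPGNN with $L$ layers, at most $F$ features per layer, and filters of the form $H(\lambda)=a\lambda+b$. Suppose that its non-linearities are 1-Lipschitz and vanish at $0$. Let $S,\hat S\in\mathbb R^{N\times N}$ be symmetric. Denote by $A$ the largest $|a|$ among the filters, and by $h$ the largest $|H(\lambda)|$ over all filters $H$ and all eigenvalues $\lambda$ of $S$ or $\hat S$. Then, for every $x\in\mathbb R^N$,

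$$\|\Phi(S,x)-\Phi(\hat S,x)\|\le LA(Fh)^{L-1}\,\|S-\hat S\|_{op}\,\|x\|.\tag{2}$$

The source paper writes $\|H\|_\infty$ for $h$. For a fair comparison, we describe the two known routes to (2) in their shortest form.

- *Two recurrences.* Let $n_l=\max_f\|\hat x^{(l)}_f\|$ and $e_l=\max_f\|x^{(l)}_f-\hat x^{(l)}_f\|$. One proves $n_l\le F_0\cdots F_{l-1}h^l\|x\|$ by induction, derives $e_{l+1}\le F_l(he_l+A\varepsilon n_l)$, substitutes the first bound into the second, and solves the resulting inhomogeneous recurrence.
- *Telescoping.* One replaces $S$ by $\hat S$ one layer at a time, which introduces $L-1$ intermediate networks. Each replacement is controlled by a growth bound for the preceding layers, a perturbation bound for the replaced layer, and a Lipschitz bound for the following layers. The $L$ contributions are then added.

Each route needs two estimates that run across the layers, and a step that joins them.

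### 4.2 Stability from a Single Inequality

Suppose that $h>0$, the other case being trivial, and set

$$c=A\varepsilon/h,\qquad E_l(t)=\max_f\rho_t\big(x^{(l)}_f,\hat x^{(l)}_f\big).$$

Our proof of Theorem 1 consists of the inequality

$$E_{l+1}(t)\le F_l\,h\,E_l(t+c)\qquad(t\ge0).\tag{3}$$

Applied $L$ times, it gives $E_L(0)\le F^{L-1}h^LE_0(Lc)$, which is (2). Appendix A.1 gives the argument in full.

**Remark 1** The estimates for a single filter are the same as in earlier proofs. The saving comes from combining them *before* passing through the layers. The term $A\varepsilon\|\hat u\|$, which otherwise has to be bounded separately, then only changes $t$ into $t+c$. The factor $L$ in (2) counts these shifts.

**Remark 2** The constant in (2) cannot be lowered. Given $A,h>0$, take $N=1$, $x=1$, $\sigma=\mathrm{ReLU}$, all hidden widths equal to $F$, and all filters equal to $A\lambda+h$. For $S=0$ and $\hat S=-\varepsilon$ with $0<\varepsilon\le h/A$, the outputs differ by $F^{L-1}\big(h^L-(h-A\varepsilon)^L\big)$. The ratio of this quantity to the bound tends to $1$ as $\varepsilon\to0$.

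**Remark 3** The same proof covers filters of any degree and non-symmetric GSOs (Remarks 4 and 5 of the source paper), with no reduction to networks of degree one. See Appendix A.4.

The source paper also establishes a sharper constant, in which each filter contributes its own norm. We recover it in a form that allows arbitrary matrices in place of the filters.

**Theorem 2.** Run (1) twice from the input $x$, with 1-Lipschitz non-linearities that vanish at $0$. Replace $H^{(l)}_{g,f}(S)$ by an arbitrary matrix $P^{(l)}_{g,f}\in\mathbb R^{N\times N}$ in the first run, and by $\hat P^{(l)}_{g,f}$ in the second. Let $M_l,\hat M_l,D_l$ be the $F_l\times F_{l+1}$ matrices whose $(g,f)$ entries are, respectively,

$$\|P^{(l)}_{g,f}\|_{op},\qquad\|\hat P^{(l)}_{g,f}\|_{op},\qquad\|P^{(l)}_{g,f}-\hat P^{(l)}_{g,f}\|_{op}.$$

Then the outputs of the two runs satisfy

$$\|x^{(L)}_1-\hat x^{(L)}_1\|\le\Big(\sum_{j=0}^{L-1}\hat M_0\cdots\hat M_{j-1}\,D_j\,M_{j+1}\cdots M_{L-1}\Big)\|x\|.\tag{4}$$

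Empty products are identities, and each summand is a scalar because $F_0=F_L=1$. We prove the theorem in Appendix A.2.

**Remark 4** In the setting of Theorem 1, take $P^{(l)}_{g,f}=H^{(l)}_{g,f}(S)$ and $\hat P^{(l)}_{g,f}=H^{(l)}_{g,f}(\hat S)$. Then $D_j=\varepsilon A_j$, where $A_j$ lists the values $|a|$ of the filters $H^{(j)}_{g,f}$. Define

$$B_k:=\sum_{0\le j<L-k}\hat M_0\cdots\hat M_{j-1}\,A_j\,M_{j+1}\cdots M_{L-1}.$$

Inequality (4) bounds the distance between the outputs by $B_0\varepsilon\|x\|$. Expanding the matrix products shows that $B_0$ and $B_k$ are exactly the path sums $B^{(L)}$ and $B^{(L)}_k$ of the source paper. Each summand expands into $F_1\cdots F_{L-1}$ terms of size at most $Ah^{L-1}$, so

$$B_k\le(L-k)^+A(Fh)^{L-1},\qquad\text{where }(L-k)^+=\max(0,L-k).\tag{5}$$

### 4.3 Node Embedding Stability

We now assume the hypotheses of Theorem 1, that $S,\hat S$ are GSOs, and that the columns of $X\in\mathbb R^{N\times d}$ have norm $1$. The two corollaries below carry the same numbers in the source paper. The first controls all the nodes together.

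**Corollary 2.1.** The embeddings satisfy

$$\sum_{i=1}^N\|\Phi(S,X)_i-\Phi(\hat S,X)_i\|^2\le d\,(B_0\varepsilon)^2.$$

The second concerns nodes that lie far from the perturbation.

**Definition 4.1.** Let $U_0$ be the set of all nodes. Let $U_{k+1}$ be the set of nodes $i$ such that $S_{i,:}=\hat S_{i,:}$ and all the neighbors of $i$ in the graph of $S$ belong to $U_k$.

An immediate induction gives $U_{k+1}\subseteq U_k$. Every node that has *equal $k$-hops* in the sense of the source paper belongs to $U_k$.

**Corollary 2.2.** For every $i\in U_k$,

$$\|\Phi(S,X)_i-\Phi(\hat S,X)_i\|\le\sqrt d\,B_k\,\varepsilon\le\sqrt d\,(L-k)^+A(Fh)^{L-1}\varepsilon.$$

Both corollaries are proved in Appendix A.3.

## 5 Conclusion

The global stability theorem for SPGNNs follows from one inequality, applied once per layer. Measuring the distance between two features together with the size of one of them removes both the preliminary growth bound and the step that combines it with the error estimate. The argument gives the optimal constant, and it extends to the refined and node-level bounds used for relational data.

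## References

Anonymous. Stable GNN embeddings for relational data. Manuscript, n.d.

Fernando Gama, Joan Bruna, and Alejandro Ribeiro. Stability properties of graph neural networks. *IEEE Transactions on Signal Processing*, 68:5680–5695, 2020.

Alan Gany, Paul Landrier, Bogdan Cautis, Laks V. S. Lakshmanan, and Silviu Maniu. On the informativeness of structural stability bounds for GNNs: GINs versus GATs. arXiv:2611.25603, 2026.

T. H. Gronwall. Note on the derivatives with respect to a parameter of the solutions of a system of differential equations. *Annals of Mathematics*, 20:292–296, 1919.

Henry Kenlay, Dorina Thanou, and Xiaowen Dong. On the stability of graph convolutional neural networks under edge rewiring. In *ICASSP*, 2021. arXiv:2010.13747.

Sanjukta Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.

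Ron Levie, Elvin Isufi, and Gitta Kutyniok. On the transferability of spectral graph filters. arXiv:1901.10524, 2019.

Behnam Neyshabur, Srinadh Bhojanapalli, and Nathan Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In *ICLR*, 2018. arXiv:1707.09564.

Philipp Petersen and Jakob Zech. Mathematical theory of deep learning. arXiv:2407.18384, 2024.

## A Stability

### A.1 Proof of Theorem 1

*Proof.* By the spectral theorem and the identity $H(S)-H(\hat S)=a(S-\hat S)$, every filter satisfies

$$\|H(S)\|_{op}\le h,\qquad\|H(\hat S)\|_{op}\le h,\qquad\|H(S)-H(\hat S)\|_{op}\le A\varepsilon.\tag{6}$$

If $h=0$, both outputs are zero. Otherwise put $c=A\varepsilon/h$.

For $t\ge0$, let $\rho_t(u,\hat u)=\|u-\hat u\|+t\|\hat u\|$. This quantity is subadditive in the pair $(u,\hat u)$. It does not increase when $\sigma$ is applied to both vectors, because $\sigma$ is 1-Lipschitz and $\sigma(0)=0$. Writing $H(S)u-H(\hat S)\hat u=H(S)(u-\hat u)+\big(H(S)-H(\hat S)\big)\hat u$, we get from (6)

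$$\rho_t\big(H(S)u,H(\hat S)\hat u\big)\le h\|u-\hat u\|+A\varepsilon\|\hat u\|+th\|\hat u\|=h\,\rho_{t+c}(u,\hat u).\tag{7}$$

Each pair of features at layer $l+1$ is obtained by filtering the $F_l$ pairs at layer $l$, adding the results, and applying $\sigma$. Hence $E_l(t)=\max_f\rho_t(x^{(l)}_f,\hat x^{(l)}_f)$ satisfies $E_{l+1}(t)\le F_l\,h\,E_l(t+c)$. Applying this $L$ times, with $F_0=1$ and $E_0(t)=t\|x\|$, gives

$$\|\Phi(S,x)-\Phi(\hat S,x)\|=E_L(0)\le F^{L-1}h^L\,E_0(Lc)=LA(Fh)^{L-1}\varepsilon\|x\|.\qquad\square$$

### A.2 Proof of Theorem 2

We repeat the argument with separate weights for each feature.

*Proof.* For non-negative column vectors $p,q\in\mathbb R^{F_l}$, let

$$V_l(p,q)=\sum_{f=1}^{F_l}\Big(p_f\,\|x^{(l)}_f-\hat x^{(l)}_f\|+q_f\,\|\hat x^{(l)}_f\|\Big).$$

As in Appendix A.1, we drop $\sigma$, apply the triangle inequality, and split $Pu-\hat P\hat u=P(u-\hat u)+(P-\hat P)\hat u$. For non-negative $p,q\in\mathbb R^{F_{l+1}}$, this gives

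$$\begin{aligned}V_{l+1}(p,q)&\le\sum_{f,g}\Big((M_l)_{g,f}\,p_f\,\|x^{(l)}_g-\hat x^{(l)}_g\|+\big((D_l)_{g,f}\,p_f+(\hat M_l)_{g,f}\,q_f\big)\|\hat x^{(l)}_g\|\Big)\\&=V_l\big(M_lp,\ D_lp+\hat M_lq\big).\end{aligned}$$

Start at layer $L$ with $(p,q)=(1,0)$, so that $V_L(1,0)$ is the left side of (4). The weights reached at layer $l$ are

$$p^{(l)}=M_l\cdots M_{L-1},\qquad q^{(l)}=\sum_{j=l}^{L-1}\hat M_l\cdots\hat M_{j-1}\,D_j\,M_{j+1}\cdots M_{L-1}.$$

The two runs share their input, so $V_0(p^{(0)},q^{(0)})=q^{(0)}\|x\|$, which is the right side of (4). $\square$

### A.3 Proofs of the Corollaries

*Proof of Corollary 2.1.* The left side is the sum of the squared entries of $\Phi(S,X)-\Phi(\hat S,X)$. By Theorem 2 and Remark 4, each of the $d$ columns of this matrix has norm at most $B_0\varepsilon$. $\square$

*Proof of Corollary 2.2.* The sets $U_k$ decrease and $B_k=0$ for $k\ge L$, so we may assume $k\le L$. Fix a column $x$ of $X$. Let $y^{(l)}_f$ be the features obtained from $x$ when (1) uses $\hat S$ for $l<L-k$ and $S$ for $l\ge L-k$.

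Apply Theorem 2 to the run with $S$ and this mixed run. The matrices $D_j$ vanish for $j\ge L-k$, and the remaining terms of the sum add up to $B_k\varepsilon$. Thus

$$\|\Phi(S,x)-y^{(L)}_1\|\le B_k\varepsilon.\tag{8}$$

We claim that, for $0\le r\le k$ and every $f$, the vectors $y^{(L-k+r)}_f$ and $\hat x^{(L-k+r)}_f$ agree on $U_r$. For $r=0$ they are equal by construction. Suppose the claim holds for some $r<k$, and let $v\in U_{r+1}$. For every filter, the matrices $aS+bI$ and $a\hat S+bI$ have the same row $v$. This row is supported on $v$ and its neighbors, which all lie in $U_r$. Since $\sigma$ acts entrywise, the features of the next layer agree at $v$, which proves the claim.

Taking $r=k$, the vectors $y^{(L)}_1$ and $\Phi(\hat S,x)$ agree at every $i\in U_k$. By (8),

$$|\Phi(S,x)_i-\Phi(\hat S,x)_i|\le B_k\varepsilon.$$

Squaring and summing over the $d$ columns gives the first inequality, and (5) gives the second. $\square$

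### A.4 Generalization of Theorem 1

Let $S,\hat S$ be arbitrary real $N\times N$ matrices, and allow filters $H(\lambda)=\sum_i\theta_i\lambda^i$ of any degree. Taking maxima over the filters of $\Phi$, define

$$\Lambda=\max\{\|S\|_{op},\|\hat S\|_{op}\},\qquad h=\max_H\max\{\|H(S)\|_{op},\|H(\hat S)\|_{op}\},\qquad\Delta=\max_H\sum_{i\ge1}i\,|\theta_i|\,\Lambda^{i-1}.$$

Under the remaining hypotheses of Theorem 1, we have

$$\|\Phi(S,x)-\Phi(\hat S,x)\|\le L\Delta(Fh)^{L-1}\varepsilon\|x\|.$$

*Proof.* For $i\ge1$, the identity $S^i-\hat S^i=\sum_{j=0}^{i-1}S^j(S-\hat S)\hat S^{\,i-1-j}$ gives $\|S^i-\hat S^i\|_{op}\le i\Lambda^{i-1}\varepsilon$. Hence (6) holds with $\Delta$ in place of $A$. The proof in Appendix A.1 uses the filters and the operators only through (6), so it applies unchanged. $\square$
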